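\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{property}{Property}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\B{\mathbb{B}}
\def\E#1{\mathrm{E}\{#1\}}
\def\tr{\mathrm{tr}\,}
\def\vol{\mathrm{vol}}
\def\vr{\mathrm{vr}}
\def\cR{\mathcal{R}}
\def\cE{\mathcal{E}}
\def\cS{\mathcal{S}}
\def\cX{\mathcal{X}}
\def\cM{\mathcal{M}}
\def\cG{\mathcal{G}}
\def\cN{\mathcal{N}}
\def\bx{\bar{x}}
\newcommand{\T}{^{\top}}

\title{Probabilistic invariant sets of nearly minimal size\\ for linear systems with a correlation bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The size of the smallest convex probabilistic invariant set is determined, up to factors specified below, for stable linear systems whose disturbance is known through a correlation bound. The standard construction multiplies a robust invariant set by the square root of the state dimension $n$. It is proved that $\sqrt n$ needs to multiply only the stationary covariance ellipsoid, while the robust set carries a one-dimensional quantile. For violation levels at most $1/4$ and zero-mean Gaussian disturbances, the sum of these two sets gives the minimal volume up to a universal factor per axis. For unknown distributions the same holds up to a factor of order $\sqrt{\log\log n}$, and this order is sharp. In the Gaussian case, moreover, the convex constraint sets that contain an invariant set are characterized up to a dilation that, at fixed violation level, has the sharp order $\sqrt{\log n}$. The constants do not depend on the system. By contrast, the standard construction can lose a factor of order $\sqrt n$, and invariant ellipsoids can lose an unbounded factor in the plane.
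\end{abstract}

\section{Introduction}

Tube-based stochastic model predictive control enforces chance constraints by subtracting from the constraint set a region that contains the prediction error with prescribed probability, see \cite{mesbah,cannon}. A probabilistic invariant set is a region of this kind that is valid at every time and from each of its points. Its size is paid for in constraint tightening, so the basic question is how small it can be.

Several constructions are available. Polytopic sets are obtained in \cite{kofman} from Chebyshev's inequality. In \cite{hewing} it is shown that a set that is robustly invariant for a confidence ellipsoid of the disturbance is probabilistic invariant. Fiacchini and Alamo \cite{FA} extend this correspondence to disturbances correlated in time, by introducing the correlation bound. To reduce conservatism, they also propose to use a dilation of the stationary covariance ellipsoid. The robust condition remains the basis of more recent designs \cite{wang,griffioen}. These works give sufficient conditions, and we know of no estimate of their distance from the optimum.

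Two sets appear in \cite{FA}. The first is the minimal robust invariant set $\cR$ for the unit ellipsoid of the correlation bound. The second is the unit ellipsoid $\cE$ of the stationary covariance bound. One has $\cE\subseteq\cR$, and $\cR$ is much larger when the system is slow. With violation level $\epsilon$, the smallest set allowed by the robust condition is $\sqrt{n/\epsilon}\,\cR$. In the Gaussian case a $\chi^2$ quantile with $n$ degrees of freedom replaces $n/\epsilon$.

In this paper the dimension is removed from the coefficient of $\cR$. Let $A$ be stable, $\cE$ nondegenerate, $0<\epsilon\le1/2$ and $0<\delta\le1$, and let $q_\epsilon$ be the $(1-\epsilon)$-quantile of a scalar standard normal variable.
\begin{itemize}
\item For zero-mean Gaussian disturbances, let $\cX$ be \emph{any} closed convex set with probability at least $1/2$ under the stationary covariance bound. Then there is a convex invariant set inside
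\[
\cX+(q_\epsilon+\delta)\cR+C\sqrt{\log(2n/\delta)}\;\cE
\]
(Theorem~\ref{th:G}). Every convex invariant set contains $q_\epsilon\cR$ and is itself an admissible $\cX$.
\item For unknown distributions, there is a convex invariant set inside
\[
\epsilon^{-1/2}\big((1+\delta)\cR+C_\delta\sqrt{n\log\log(16n)}\;\cE\big)
\]
(Theorem~\ref{th:M}). Every convex invariant set contains $\epsilon^{-1/2}\cR$.
\end{itemize}
Here $C$ is universal and $C_\delta$ depends only on $\delta$. Two-sided estimates of the minimal volume follow for $\epsilon\le1/4$ (Corollary~\ref{cor:vol}). Section~\ref{sec:ex} shows that neither the logarithm nor the iterated logarithm can be improved, and that the invariant sets cannot in general be ellipsoids. Optimality always refers to the class of all disturbances, or all zero-mean Gaussian ones, with the given correlation bound. Numerical constants are not optimized.

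\emph{Notation:} The Euclidean norm is $|\cdot|$ and the spectral radius is $\rho(\cdot)$. For $\Gamma\succeq0$, $\B(\Gamma)=\{\Gamma^{1/2}u:|u|\le1\}$. Sums of sets are Minkowski sums, $h_Z$ is the support function of $Z$, and $\vr(Z)=\vol(Z)^{1/n}$. The zero-mean Gaussian measure with covariance $\Sigma$ is $\cN_\Sigma$, the standard normal distribution function is $\Phi$, and $q_\epsilon=\Phi^{-1}(1-\epsilon)$. The pseudoinverse of $H$ is $H^+$. The letters $c,C$ denote positive universal constants, which may change between occurrences.

\section{Correlation bound and necessary conditions}

Consider the system
\begin{equation}\label{eq:sys}
x_{k+1}=Ax_k+w_k,\qquad x_k\in\R^n,\quad\rho(A)<1,
\end{equation}
with deterministic $x_0$. Write $x_k=A^kx_0+z_k$, so that $z_k$ is the solution starting at the origin.

\begin{definition}[Correlation bound \cite{FA}]
The sequence $\{w_k\}$ has correlation bound $\Gamma_w\succeq0$ if $\E{z_{k+1}z_{k+1}\T}\preceq A\E{z_kz_k\T}A\T+\Gamma_w$ for all $k\ge0$. The class of all such sequences is denoted by $\cM$, and the subclass of zero-mean jointly Gaussian ones by $\cG$.
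\end{definition}

\begin{definition}[Probabilistic invariant set \cite{kofman,FA}]
Let $\epsilon\in(0,1)$. A nonempty closed set $\Omega$ is $\epsilon$-invariant for a class of sequences if $\Pr\{x_k\in\Omega\}\ge1-\epsilon$ for every $x_0\in\Omega$, every $k\ge1$ and every sequence in the class.
\end{definition}

Fix a square matrix $G$ with $GG\T=\Gamma_w$ and define
\[
H_k=[A^{k-1}G,\ \dots,\ AG,\ G],\qquad \Gamma_k=H_kH_k\T,\qquad W=\lim_{k\to\infty}\Gamma_k,
\]
\[
\cE=\B(W),\qquad \cR_k=\sum_{i=0}^{k-1}A^i\B(\Gamma_w),\qquad \cR=\sum_{i=0}^{\infty}A^i\B(\Gamma_w),
\]
with $\Gamma_0=0$. It is assumed throughout that $W\succ0$, which is automatic if $\Gamma_w\succ0$. The set $\cR$ is compact, convex and symmetric, and
\begin{equation}\label{eq:R}
\cR=\cR_k+A^k\cR,\qquad \B(\Gamma_k)\subseteq\cR_k,\qquad \cE\subseteq\cR .
\end{equation}
By induction, $\E{z_kz_k\T}\preceq\Gamma_k$ for every sequence in $\cM$. In coordinates where $W=I$ one has $AA\T+GG\T=I$, so $A$ and $[A\ \,G]$ have norm at most one.

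The following classical facts will be used.
\begin{itemize}
\item[(F1)] (Chebyshev.) If $\E{yy\T}=Y$, then $\Pr\{y\notin t\B(Y)\}\le n/t^2$ for $t>0$.
\item[(F2)] (Isoperimetry \cite{borell}.) If $Z$ is closed and $\cN_\Sigma(Z)\ge\Phi(b)$, then $\cN_\Sigma(Z+t\B(\Sigma))\ge\Phi(b+t)$ for $t\ge0$.
\item[(F3)] (Ehrhard \cite{ehrhard}.) If $Z$ is closed and convex, then $y\mapsto\Phi^{-1}(\cN_\Sigma(Z-y))$ is concave on the set where the probability is positive.
\item[(F4)] (Kwapie\'n \cite{kwapien}.) If $V$ is convex and Lipschitz and $y$ is Gaussian, then $\Pr\{V(y)\le\E{V(y)}\}\ge1/2$.
\end{itemize}

\begin{property}\label{pr:red}
(i) A nonempty closed set $\Omega$ is $\epsilon$-invariant for $\cM$ if and only if $\Pr\{A^kx+z\in\Omega\}\ge1-\epsilon$ whenever $x\in\Omega$, $k\ge1$ and $\E{zz\T}\preceq\Gamma_k$.

(ii) Let $Z$ be closed and convex, $0\preceq\Sigma\preceq\Sigma'$ and $p\in[1/2,1)$. If $\cN_{\Sigma'}(Z)\ge p$, then $\cN_\Sigma(Z)\ge p$.
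\end{property}

\begin{proof}
(i) Sufficiency is clear. Conversely, let $\Sigma=\E{zz\T}\preceq\Gamma_k$ and $\eta\in(0,1)$. Let $z'$ have the law of $z$ with probability $1-\eta$, and otherwise be zero-mean Gaussian with covariance $(\Gamma_k-(1-\eta)\Sigma)/\eta$. Then $\E{z'z'^\top}=\Gamma_k$. With $g$ an independent standard Gaussian vector, put
\[
u=(u_0,\dots,u_{k-1})=H_k^+z'+(I-H_k^+H_k)g .
\]
Then $\E{uu\T}=I$ and $H_ku=z'$. The sequence $w_i=Gu_i$, continued by zeros, belongs to $\cM$ and gives $z_k=z'$. The claim follows as $\eta\to0$.

(ii) Let $F(y)=\cN_\Sigma(Z-y)$ and $z'\sim\cN_{\Sigma'-\Sigma}$, so that $\E{F(z')}\ge p$. Suppose that $F(0)<p$. Then $F(y)+F(-y)\le2p$ for all $y$. This is clear if one of the terms vanishes. Otherwise it follows from (F3) and from $\Phi(b+d)+\Phi(b-d)\le2\Phi(b)$, valid for $b\ge0$. The inequality is strict near $y=0$, because $F$ is upper semicontinuous. Since $z'$ is symmetric and charges every neighbourhood of the origin, $\E{F(z')}<p$, a contradiction.
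\end{proof}

By (ii), if $\epsilon\le1/2$, a convex set is $\epsilon$-invariant for $\cG$ as soon as it is so for \emph{white noise}, that is, for independent $w_k\sim\cN_{\Gamma_w}$.

\subsection{Necessary conditions}

One time step and the limit $k\to\infty$ give two elementary obstructions to invariance.

\begin{property}\label{pr:nec}
Let $\epsilon\le1/2$ and let $\cX$ be closed and convex.

(i) If $\cX$ contains an $\epsilon$-invariant set for $\cG$, then
\begin{equation}\label{eq:nec}
q_\epsilon\cR\subseteq\cX,\qquad \cN_W(\cX)\ge1-\epsilon .
\end{equation}

(ii) If $\cX$ contains an $\epsilon$-invariant set for $\cM$, then $\epsilon^{-1/2}\cR\subseteq\cX$. If also $\epsilon\le1/4$, then $\cN_W(2\sqrt\epsilon\,\cX)\ge3/4$.
\end{property}

\begin{proof}
Let $\Omega$ be the invariant set, and let $q=q_\epsilon$ in (i) and $q=\epsilon^{-1/2}$ in (ii). For all $x\in\Omega$ and $v\in\R^n$,
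\[
v\T Ax+q|G\T v|\le h_\Omega(v).
\]
In (i) this follows from $\Pr\{v\T x_1\le h_\Omega(v)\}\ge1-\epsilon$ under white noise. In (ii), take $1\le s<q$ and a unit vector $e$ with $v\T Ge=|G\T v|$. Let $z=sGe$ with probability $s^{-2}>\epsilon$ and $z=0$ otherwise. Property~\ref{pr:red}(i) forces $Ax+sGe\in\Omega$, and one lets $s\to q$.

Thus $h_\Omega(A\T v)+q|G\T v|\le h_\Omega(v)$. Iteration gives $v\T A^kx+qh_{\cR_k}(v)\le h_\cX(v)$, and hence $q\cR\subseteq\cX$.

Under white noise the law of $x_k$ converges to $\cN_W$. As $\cX$ is closed, (i) follows. In (ii), let $z\sim\cN_{\Gamma_k/(4\epsilon)}$ with probability $4\epsilon$ and $z=0$ otherwise. Then $\cN_{\Gamma_k/(4\epsilon)}(\cX-A^kx)\ge3/4$, and one lets $k\to\infty$.
\end{proof}

\begin{remark}
Proposition~3 in the April 2020 arXiv version of \cite{FA} states that $s\cE$ is $\epsilon$-invariant if $AWA\T\preceq\lambda W$ and $s^2=n/((1-\lambda)\epsilon)$. For $n=1$, $A=a\in(0,1)$ and $\lambda=a^2$, Property~\ref{pr:nec}(ii) requires a value of $s^2$ that is $(1+a)^2$ times larger. The argument given there is valid with $(1-\sqrt\lambda)^2$ in place of $1-\lambda$. That proposition is not used below.
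\end{remark}

\section{Construction of probabilistic invariant sets}

It will now be shown that these obstructions are nearly the only ones. The sets are first built with a size that depends on the settling time of the system. Three preliminary properties then allow one to replace this time by a polynomial in $n/\delta$.

An integer $N\ge4n$ is called a \emph{horizon} of \eqref{eq:sys} if $\|W^{-1/2}A^NW^{1/2}\|\le N^{-4}$.

\begin{property}\label{pr:hor}
If $\rho(A)\le1-1/L$ for an integer $L\ge2$, then $N=200n^2L^2$ is a horizon.
\end{property}

\begin{proof}
Let $W=I$. In Schur form, $A$ is the sum of a diagonal matrix of norm at most $1-1/L$ and a strictly triangular matrix of norm at most $2$. Products containing the latter $n$ or more times vanish. Hence
\[
\|A^N\|\le\sum_{j<n}\binom Nj2^j(1-1/L)^{N-j}\le(2N)^ne^{-N/(2L)} .
\]
It remains to note that $(n+4)\log(2N)\le5n\sqrt{2N}=N/(2L)$.
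\end{proof}

Given an integer $L\ge2$, let $r=1-1/L$. The \emph{damped system} has matrix $\hat A=rA$ and the same $G$, and its data carry a hat. In particular $0\prec\hat W\preceq W$, so $\hat\cE\subseteq\cE$. The difference between the two systems will be contained in a multiple of
\[
\cS=\frac1L\sum_{i=1}^\infty A^i\hat\cE .
\]
The next property shows that this set is small compared with $\cR$, however slow $A$ is. Its first step is a discrete, vector-valued form of the Nikolskii inequality of Borwein and Erd\'elyi for shift-invariant spaces \cite{BE}.

\begin{property}\label{pr:S}
$\cS\subseteq\sqrt{12n/L}\;\cR$.
\end{property}

\begin{proof}
Let $y_t(v)=|G\T(A^t)\T v|$, so that $h_\cR(v)=\sum_ty_t(v)$. For an integer $l\ge1$ consider the seminorm $\|v\|_l=\sum_{s<l}y_s(v)$. An Auerbach basis of the quotient by its kernel gives at most $n$ vectors $v_i$ of seminorm one such that, modulo the kernel, every $v$ is $\sum_ic_iv_i$ with $|c_i|\le\|v\|_l$. Therefore
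\[
y_s(v)\le\|v\|_l\sum_iy_s(v_i)\quad(s<l),\qquad \sum_{s<l}\sum_iy_s(v_i)\le n .
\]
Thus some $s^*<l$ satisfies $y_{s^*}(v)\le(n/l)\|v\|_l$ for all $v$. Replacing $v$ by $(A^{t-s^*})\T v$, and omitting the argument $v$ from now on,
\begin{equation}\label{eq:nik}
y_t\le\frac nl\sum_{|s-t|<l}y_s\qquad\text{for }t\ge l-1 .
\end{equation}
Let $I_j=\{t\ge0:2^j\le t+1<2^{j+1}\}$, with $I_{-1}$ empty. Inequality \eqref{eq:nik} with $l=2^{j-1}$ gives
\[
2^{j+1}\max_{t\in I_j}y_t\le4n\sum_{s\in I_{j-1}\cup I_j\cup I_{j+1}}y_s
\]
for $j\ge1$, and this is trivial for $j=0$. The number $M_i=\sup_{t\ge i}y_t$ is at most the sum of $\max_{I_j}y_t$ over all $j$ with $2^{j+1}>i+1$. Consequently
\[
\sum_{i\ge0}M_i\le\sum_{j\ge0}2^{j+1}\max_{t\in I_j}y_t\le12n\,h_\cR(v).
\]
Finally, by the Cauchy--Schwarz inequality,
\[
h_\cS(v)=\frac1L\sum_{i\ge1}\Big(\sum_{j\ge0}r^{2j}y_{i+j}^2\Big)^{1/2}
\le\frac1L\Big(\sum_iM_i\Big)^{1/2}\Big(\sum_{i,j}r^jy_{i+j}\Big)^{1/2}
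\le\frac{\sqrt{12nL}}{L}\,h_\cR(v).\qedhere
\]
\end{proof}

\begin{property}\label{pr:tr}
Let $s>0$, $\eta\in(0,1)$ and $\sigma=s+\sqrt{n/\eta}$. Let $u=(u_0,\dots,u_{k-1})$ satisfy $\E{uu\T}\preceq I$, and consider
\[
x_{j+1}=Ax_j+Gu_j,\qquad \xi_{j+1}=\hat A\xi_j+Gu_j
\]
with deterministic initial states. If $\xi_0\in s\hat\cE$ and $x_0-\xi_0\in\sigma\cS$, then $\Pr\{x_k-\xi_k\in\sigma\cS\}\ge1-\eta$.
\end{property}

\begin{proof}
Subtracting the recursions gives
\[
x_k-\xi_k=A^k(x_0-\xi_0)+\frac1L\sum_{j<k}A^{k-j}\hat A^j\xi_0+y,\qquad y=\frac1L\sum_{j<k}A^{k-j}(\xi_j-\hat A^j\xi_0).
\]
Let $\cS_k=L^{-1}\sum_{i=1}^kA^i\hat\cE$. The second term lies in $s\cS_k$, since $\hat A\hat\cE\subseteq\hat\cE$. Each $\xi_j-\hat A^j\xi_0$ has second moment matrix at most $\hat W$. The triangle inequality in $L^2$ then gives $\E{(v\T y)^2}^{1/2}\le h_{\cS_k}(v)$, that is, $\B(\E{yy\T})\subseteq\cS_k$. By (F1), $y\in\sqrt{n/\eta}\,\cS_k$ with probability at least $1-\eta$. The result follows from $A^k\cS+\cS_k=\cS$.
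\end{proof}

The same parameters serve in both theorems. Given $\delta\in(0,1]$, set
\begin{equation}\label{eq:par}
L=\lceil C_0(n/\delta)^4\rceil,\qquad N=200n^2L^2,\qquad \Lambda=\log N .
\end{equation}
Since $\Lambda\le(\log(800C_0^2)+10)\sqrt{n/\delta}$, a universal $C_0\ge2$ can be fixed such that $L\ge10^6\Lambda^2n^2/\delta^3$. Then $N$ is a horizon of the damped system, and
\begin{equation}\label{eq:small}
\Lambda\le C\log(2n/\delta),\qquad \cS\subseteq\frac{\delta^{3/2}}{280\,\Lambda\sqrt n}\,\cR .
\end{equation}

\subsection{Gaussian disturbance}

For Gaussian sequences, the confidence of an invariant set can be raised by adding a multiple of $\cR$ that does not depend on $n$.

\begin{property}\label{pr:boost}
Fix a sequence in $\cG$. If a compact set $K$ is $(1-\Phi(b))$-invariant for it, then $K+t\cR$ is $(1-\Phi(b+t))$-invariant for it, for all $t\ge0$.
\end{property}

\begin{proof}
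Let $x_0=x+ty$ with $x\in K$ and $y\in\cR$, and let $\Sigma_k=\E{z_kz_k\T}$. By (F2), $A^kx+z_k\in K+t\B(\Sigma_k)$ with probability at least $\Phi(b+t)$. By \eqref{eq:R}, $\B(\Sigma_k)+A^ky\subseteq\cR$.
\end{proof}

It is thus enough to reach the level $1/2$. This is done with a convex drift function of Foster--Lyapunov type, see \cite{meyn}.

\begin{proposition}\label{prop:G}
Let $N$ be a horizon, and let $\cX$ be closed and convex with $\cN_W(\cX)\ge1/2$. Then $\cX+(4+2\sqrt{\log N})\cE$ contains a compact convex set $K$ that is $1/2$-invariant for $\cG$.
\end{proposition}

\begin{proof}
Let $W=I$. It suffices to consider white noise. Define
\[
\phi(x)=\mathrm{dist}\big(x,\ \cX+2\sqrt{\log N}\,\cE\big)+\frac{|x|}{N^2\sqrt n},\qquad \phi_t(x)=\E{\phi(A^tx+z_t)},
\]
\[
V(x)=\sum_{t=0}^{N-1}(t+1)\phi_t(x),\qquad K=\{x:V(x)\le4\}.
\]
The function $\phi$ is convex, nonnegative and $2$-Lipschitz. For $g\sim\cN_I$, (F2) gives
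\[
\E{\phi(g)}\le\int_{2\sqrt{\log N}}^\infty(1-\Phi(s))\,ds+N^{-2}\le2N^{-2}.
\]
As $\Gamma_t\preceq I$, Jensen's inequality yields $\phi_t(0)\le2N^{-2}$ for all $t$. Hence $0\in K$. Since $V$ is convex and $V\ge\phi$, the set $K$ is convex and compact and satisfies the stated inclusion.

By the definition of a horizon, $N\phi_N(x)\le2/N+2N^{-3}|x|\le2/N+\phi(x)/2$. Therefore
\[
\E{V(Ax+w_0)}=V(x)-\sum_{t<N}\phi_t(x)+N\phi_N(x)\le\Big(1-\frac1{2N}\Big)V(x)+\frac4{2N}.
\]
By induction, $\E{V(x_k)}\le4$ for all $k$ whenever $x_0\in K$. The claim follows from (F4).
\end{proof}

\begin{theorem}\label{th:G}
Let $\cX$ be closed and convex with $\cN_W(\cX)\ge1/2$, and let $\delta\in(0,1]$. There is a compact convex set
\[
\Omega_0\subseteq\cX+\delta\cR+C\sqrt{\log(2n/\delta)}\;\cE
\]
such that $\Omega_0+q_\epsilon\cR$ is $\epsilon$-invariant for $\cG$, for every $\epsilon\in(0,1/2]$.
\end{theorem}

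\begin{proof}
Use the parameters \eqref{eq:par}. By Property~\ref{pr:red}(ii), $\cN_{\hat W}(\cX)\ge1/2$. By (F1) and (F2), the closed convex set
\[
\cX'=(\cX+\hat\cE)\cap2\sqrt n\,\hat\cE
\]
satisfies $\cN_{\hat W}(\cX')\ge\Phi(1)-1/4>1/2$. Apply Proposition~\ref{prop:G} to $\cX'$ and the damped system. The resulting set $K$ satisfies
\[
K\subseteq\cX+(5+2\sqrt\Lambda)\cE,\qquad K\subseteq s\hat\cE\ \text{ with }\ s=8\sqrt{n\Lambda}.
\]
Take $\eta=\delta/8$ in Property~\ref{pr:tr}. Then $\sigma\le11\sqrt{n\Lambda/\delta}$, and \eqref{eq:small} gives $\sigma\cS\subseteq(\delta/2)\cR$.

Let $x_0\in K+\sigma\cS$, and choose $\xi_0\in K$ with $x_0-\xi_0\in\sigma\cS$. Drive both systems by the same white noise. The events $\xi_k\in K$ and $x_k-\xi_k\in\sigma\cS$ hold together with probability at least $1/2-\delta/8\ge\Phi(-\delta/2)$. By Property~\ref{pr:boost},
\[
\Omega_0=K+\sigma\cS+(\delta/2)\cR
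\]
is $1/2$-invariant for white noise, and hence for $\cG$. A second application of Property~\ref{pr:boost} completes the proof.
\end{proof}

By (F4), the choice $\cX=\sqrt n\,\cE$ is admissible. It gives a convex $\epsilon$-invariant set with
\begin{equation}\label{eq:sand}
q_\epsilon\cR\ \subseteq\ \Omega\ \subseteq\ (q_\epsilon+\delta)\cR+\big(\sqrt n+C\sqrt{\log(2n/\delta)}\big)\cE .
\end{equation}
For a general constraint set, a converse to Property~\ref{pr:nec}(i) is obtained.

\begin{corollary}\label{cor:con}
Let $\epsilon\le1/4$. If a closed convex set $\cX$ satisfies the necessary conditions \eqref{eq:nec}, then $\big(2+C\sqrt{\log(2n)}/q_\epsilon\big)\cX$ contains a convex $\epsilon$-invariant set for $\cG$. For $\epsilon\le1/(4n)$ the dilation is bounded by a universal constant.
\end{corollary}

\begin{proof}
Take $\delta=1$ in Theorem~\ref{th:G}, and use $\cE\subseteq\cR\subseteq q_\epsilon^{-1}\cX$ and $q_\epsilon\ge c\sqrt{\log(1/\epsilon)}$.
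\end{proof}

\begin{remark}
Suppose that a bound $\E{w_kw_k\T}\preceq\tilde\Gamma$ is also known. The triangle inequality in $L^2$ gives $\B(\Sigma_k)\subseteq\sum_{i<k}A^i\B(\tilde\Gamma)$ in the proof of Property~\ref{pr:boost}. Thus the term $q_\epsilon\cR$ in Theorem~\ref{th:G} may be computed from $\tilde\Gamma$ instead of $\Gamma_w$. The only term that depends on $\epsilon$ is then independent of the correlation.
\end{remark}

\subsection{Disturbance with unknown distribution}

Concentration is not available for the class $\cM$. It is replaced by a set that absorbs the disturbance in all directions but one, the remaining scalar component being left to $\cR$. The set is a sublevel set of a sum of exponentials, a kind of potential familiar from balancing games \cite{spencer}.

\begin{proposition}\label{prop:M}
Let $N$ be a horizon, $\eta\in(0,1)$, and
\[
\Lambda=\log N,\qquad B=\frac{104\Lambda^2}{\sqrt n}+4\log_2\Lambda+18 .
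\]
There is a compact convex set $K$, with $0\in K\subseteq2\sqrt{Bn/\eta}\;\cE$, that has the following property. For every $x\in K$ and $k\ge1$ there is $f\in\R^n$ such that
\[
\Pr\{A^kx+z\in K\}\ge1-\eta
\]
whenever $\E{zz\T}\preceq\Gamma_k$ and $f\T z=0$ almost surely.
\end{proposition}

\begin{proof}
Let $W=I$, $\kappa=B/\eta$ and $\theta=\Lambda/(\kappa n)$. Note that $\Lambda>1$.

\emph{Step 1: a decreasing family of quadratic forms.} Let $P_t=(A^t)\T(I-\Gamma_t/2)^{-1}A^t$. Equivalently,
\[
x\T P_tx=\max_u\big\{|A^tx+H_tu|^2-2|u|^2\big\}.
\]
The inequality $|Ay+Gu'|^2\le|y|^2+|u'|^2$, applied to the last input, shows that this maximum does not increase with $t$. Thus
\begin{equation}\label{eq:P}
I=P_0\succeq P_1\succeq\dots\succeq0,\qquad P_t\preceq2(A^t)\T A^t .
\end{equation}
Let $\bx=A^kx$. Maximizing over the last $t$ inputs first gives
\[
x\T P_{t+k}x\ge(\bx+H_ku)\T P_t(\bx+H_ku)-2|u|^2
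\]
for all $u$. The choice $u=H_k\T P_t\bx/2$ yields
\begin{equation}\label{eq:dp}
x\T P_{t+k}x\ge\bx\T P_t\bx+\tfrac12\,\bx\T P_t\Gamma_kP_t\bx .
\end{equation}

\emph{Step 2: the set.} Define
\[
U_t(x)=\theta\,x\T P_tx+\frac\Lambda n\tr\Gamma_t,\qquad \Psi_k(x)=\sum_{t=0}^{N-1}(t+1)e^{U_{t+k}(x)},\qquad K=\{x:\Psi_0(x)\le2N^3\}.
\]
The set $K$ is closed and convex, and it contains $0$ because $\tr\Gamma_t\le n$. On $K$ one has $\theta|x|^2\le\log(2N^3)\le4\Lambda$, which is the stated inclusion.

Fix $x\in K$ and $k\ge1$, and let $k'=\min(k,N)$. If $t+k<N$, then $t+1\le(1-k/N)(t+k+1)$. For the other $k'$ indices $t<N$, \eqref{eq:P} gives $U_{t+k}(x)\le8\Lambda N^{-8}+\Lambda\le\log(2N)$. Hence
\[
\Psi_k(x)\le(1-k'/N)\Psi_0(x)+2k'N^2\le2N^3 .
\]
It is therefore enough to prove that $\Psi_0(\bx+z)\le\Psi_k(x)$ with probability at least $1-\eta$.

\emph{Step 3: the increments.} Introduce the random variables and deterministic numbers
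\[
a_t=2\theta\,\bx\T P_tz,\qquad b_t=\theta\,z\T P_tz,\qquad \nu_t=\frac\theta2\,\bx\T P_t\Gamma_kP_t\bx,\qquad d_t=\frac\Lambda n\tr\big(A^t\Gamma_k(A^t)\T\big).
\]
From \eqref{eq:dp} and $\Gamma_{t+k}=\Gamma_t+A^t\Gamma_k(A^t)\T$ it follows that
\begin{equation}\label{eq:inc}
U_t(\bx+z)\le U_{t+k}(x)+a_t-\nu_t+b_t-d_t .
\end{equation}
Moreover,
\begin{equation}\label{eq:mom}
\E{a_t^2}\le8\theta\nu_t,\qquad \E{b_t}\le2d_t/\kappa,\qquad 0\le d_t\le\Lambda .
\end{equation}
Put $(b_t',d_t')=(b_t,d_t)$ if $d_t\le1$, and $(b_t',d_t')=(0,0)$ otherwise. Define the deterministic quantities
\[
\mu_t=\nu_t+d_t',\qquad p_t=(t+1)e^{U_{t+k}(x)-\mu_t},\qquad f=\sum_{t<N}p_tP_t\bx .
\]
The hypothesis $f\T z=0$ means that $\sum_{t<N}p_ta_t=0$.

\emph{Step 4: three likely events.}

(a) \emph{$|a_t|\le1$ for all $t<N$.} Let $M=\lceil\sqrt n\rceil$ and divide $[0,|\bx|^2]$ into $M$ equal intervals. Group the indices $t$ according to the interval containing $\bx\T P_t\bx$. If $s$ is the first index of the group of $t$, then $0\preceq P_s-P_t\preceq I$, and so
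\[
|(P_s-P_t)\bx|^2\le\bx\T(P_s-P_t)\bx\le|\bx|^2/M .
\]
Summing over the at most $M$ first indices $s$,
\[
\max_t(\bx\T P_tz)^2\le2\sum_s(\bx\T P_sz)^2+2|\bx|^2|z|^2/M .
\]
The right-hand side has mean at most $2|\bx|^2(M+n/M)\le6\sqrt n\,|\bx|^2$. Since $\theta|\bx|^2\le4\Lambda$, event (a) fails with probability at most $96\theta\Lambda\sqrt n=96\Lambda^2/(\kappa\sqrt n)$.

(b) \emph{$b_t\le\max(d_t,1)$ for all $t$.} For $j=0,\dots,\lceil\log_2\Lambda\rceil$, let $t_j$ be the first $t\ge0$ with $d_t\le2^j$. It exists because $d_t\to0$. By \eqref{eq:mom}, $\Pr\{b_{t_j}>2^{j-1}\}\le4/\kappa$. Suppose that none of these events occurs. Given $t$, take the least $j\ge0$ with $d_t\le2^j$. Then $t\ge t_j$, and \eqref{eq:P} gives
\[
b_t\le b_{t_j}\le2^{j-1}\le\max(d_t,1).
\]
So (b) fails with probability at most $4(\log_2\Lambda+2)/\kappa$. This is the source of the iterated logarithm.

(c) \emph{$\sum_{t<N}p_t(a_t^2+5b_t')\le\sum_{t<N}p_t\mu_t$.} By \eqref{eq:mom}, the mean of the left-hand side is at most $8\theta+10/\kappa$ times the right-hand side. By Markov's inequality, (c) fails with probability at most $(8\Lambda/n+10)/\kappa$.

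The three failure probabilities add up to at most $B/\kappa=\eta$.

\emph{Step 5: conclusion.} On (b) one has $0\le b_t'\le1$ and $b_t-d_t\le b_t'-d_t'$. For $|a|\le1$ and $0\le b\le1$,
\[
e^{a+b}=e^a+e^a(e^b-1)\le1+a+a^2+5b .
\]
Hence, when the three events hold, \eqref{eq:inc} gives
\[
\Psi_0(\bx+z)\le\sum_{t<N}p_te^{a_t+b_t'}\le\sum_{t<N}p_t(1+a_t+a_t^2+5b_t')\le\sum_{t<N}p_t(1+\mu_t)\le\sum_{t<N}p_te^{\mu_t}=\Psi_k(x).\qedhere
\]
\end{proof}

\begin{theorem}\label{th:M}
For every $\epsilon\in(0,1)$ and $\delta\in(0,1]$ there is a compact convex $\epsilon$-invariant set $\Omega$ for $\cM$ with
\[
\Omega\subseteq\frac1{\sqrt\epsilon}\Big((1+\delta)\cR+C_\delta\sqrt{n\log\log(16n)}\;\cE\Big),\qquad C_\delta=\frac{C\log(2/\delta)}{\sqrt\delta}.
\]
\end{theorem}

\begin{proof}
Use the parameters \eqref{eq:par}, and let $\eta=\delta\epsilon/4$ and $\epsilon_1=\epsilon-2\eta$. Proposition~\ref{prop:M}, applied to the damped system, gives $K\subseteq s\hat\cE$ with $s=4\sqrt{Bn/(\delta\epsilon)}$. With $\sigma=s+\sqrt{n/\eta}$, define
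\[
\Omega=K+\sigma\cS+\epsilon_1^{-1/2}\cR .
\]

Consider first the size of $\Omega$. As $1\le B\le128\Lambda^2$, one has $\sigma\le68\Lambda\sqrt{n/(\delta\epsilon)}$, so \eqref{eq:small} gives $\sigma\cS\subseteq(\delta/2)\epsilon^{-1/2}\cR$. Also $\epsilon_1^{-1/2}\le(1+\delta/2)\epsilon^{-1/2}$. Finally, $\Lambda\le C\log(2n)\log(2/\delta)$ and $\log^2(2n)/\sqrt n$ is bounded, so $B\le C\log^2(2/\delta)\log\log(16n)$. This proves the inclusion.

To prove invariance, let $x=\xi_0+\zeta+y$ with $\xi_0\in K$, $\zeta\in\sigma\cS$ and $y\in\epsilon_1^{-1/2}\cR$. Let $\E{zz\T}\preceq\Gamma_k$. Then $z=H_ku$ almost surely, where $u=H_k^+z$ satisfies $\E{uu\T}\preceq I$.

Let $f$ be the vector that Proposition~\ref{prop:M} associates with $\xi_0$ and $k$. Choose a unit vector $e$ such that $\hat H_k\T f$ is a multiple of $e$, and put $u'=u-(e\T u)e$. Then $\E{u'u'^\top}\preceq I$ and $f\T\hat H_ku'=0$. Drive the damped system from $\xi_0$, and the original system from $\xi_0+\zeta$, by the input $u'$. Calling their states $\xi_j$ and $x_j'$,
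\[
A^kx+z=\xi_k+(x_k'-\xi_k)+\big(A^ky+(e\T u)H_ke\big).
\]
By Proposition~\ref{prop:M}, the first term lies in $K$ except with probability $\eta$. By Property~\ref{pr:tr}, the second lies in $\sigma\cS$ except with probability $\eta$. Since $\pm H_ke\in\B(\Gamma_k)$, \eqref{eq:R} shows that the third lies in $\epsilon_1^{-1/2}\cR$ unless $|e\T u|>\epsilon_1^{-1/2}$, an event of probability at most $\epsilon_1$. The total is at most $2\eta+\epsilon_1=\epsilon$.
\end{proof}

\subsection{Minimal volume}

Let $v_\cG$ and $v_\cM$ be the infima of $\vr(\Omega)$ over the convex $\epsilon$-invariant sets for $\cG$ and $\cM$, respectively.

\begin{corollary}\label{cor:vol}
For every $\epsilon\in(0,1/4]$,
\[
\frac1{60}\le\frac{v_\cG}{\vr(q_\epsilon\cR+\sqrt n\,\cE)}\le C,\qquad
\frac1{120}\le\frac{v_\cM}{\epsilon^{-1/2}\,\vr(\cR+\sqrt n\,\cE)}\le C\sqrt{\log\log(16n)} .
\]
\end{corollary}

\begin{proof}
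The upper bounds follow from \eqref{eq:sand} and Theorem~\ref{th:M} with $\delta=1$, since $q_\epsilon>2/3$.

For the lower bounds let $W=I$. Let $Z$ be closed and convex, with $s\cR\subseteq Z$ and $\cN_I(Z)\ge3/4$. The symmetric set $Z_0=Z\cap(-Z)\cap2\sqrt n\,\cE$ has Gaussian measure at least $1/4$, and therefore volume at least $(2\pi)^{n/2}/4$.

Take a maximal family of points $y_i\in\sqrt n\,\cE$ whose translates $y_i+Z_0$ are disjoint. These translates lie in $3\sqrt n\,\cE$, and $\vr(\sqrt n\,\cE)\le\sqrt{2\pi e}$, so there are at most $4(3\sqrt e)^n$ of them. By maximality, the sets $y_i+2Z_0$ cover $\sqrt n\,\cE$. Hence the sets $y_i+3Z$ cover $s\cR+\sqrt n\,\cE$, and
\[
\vr(s\cR+\sqrt n\,\cE)\le36\sqrt e\;\vr(Z)\le60\,\vr(Z).
\]
By Property~\ref{pr:nec}, this applies with $Z=\Omega$ and $s=q_\epsilon$ for $\cG$, and with $Z=2\sqrt\epsilon\,\Omega$ and $s=1$ for $\cM$.
\end{proof}

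\begin{remark}
In \cite{FA} a correlation bound is derived from the conditions
\[
\E{w_iw_i\T}\preceq\tilde\Gamma,\qquad \big\|\tilde\Gamma^{-1/2}\E{w_iw_j\T}\tilde\Gamma^{-1/2}\big\|^2\le\alpha+\beta\gamma^{j-i}\quad(i<j),
\]
with $\gamma\in(0,1)$. Let $\alpha=0$ and $\tau=1+2\sqrt{\beta\gamma}/(1-\sqrt\gamma)$. Summing block norms along rows shows that the stacked vectors $\tilde\Gamma^{-1/2}w_i$ have second moment matrix at most $\tau I$. Thus $\E{z_kz_k\T}\preceq\Gamma_k$ with $\Gamma_w=\tau\tilde\Gamma$, which is all that the constructions use. The lower bounds use only sequences with $\E{w_iw_j\T}=0$ for $i\ne j$. Hence Corollary~\ref{cor:vol} also holds for the classes defined by these conditions, with $\cR$ and $\cE$ computed from $\tilde\Gamma$ and the upper bounds multiplied by $\sqrt\tau$. For $\alpha>0$, no optimality relative to these conditions is claimed.
\end{remark}

\section{Examples}\label{sec:ex}

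Four examples compare the results with the existing constructions and establish their sharpness. In all of them $\Gamma_w=I-AA\T$, so that $W=I$ and $\cE$ is the unit ball.

\subsection{One time scale}

Let $n\ge2$ and $A=aI$ with $a=(n-1)/(n+1)$. Then $\cR=\sqrt{(1+a)/(1-a)}\,\cE=\sqrt n\,\cE$. For fixed $\epsilon$, every set given by the robust condition of \cite{hewing,FA} contains a ball with radius of order $n$. The set in \eqref{eq:sand} has radius of order $\sqrt n$, and that of Theorem~\ref{th:M} has radius $O(\sqrt{n\log\log n})$.

For instance, take $n=100$, $\epsilon=0.05$ and the class $\cG$. The robust condition requires a radius above $111$. Here $N=1500$ is a horizon, so Proposition~\ref{prop:G} and Property~\ref{pr:boost} give an invariant set of radius below $36$. By Property~\ref{pr:nec}, a radius of at least $16.4$ is necessary.

\subsection{Two time scales}

Let $n=2$, $A=\mathrm{diag}(0,a)$ with $a\in(0,1)$, and $b=\sqrt{(1+a)/(1-a)}$. Fix $\epsilon\le1/4$. The smallest axis-parallel box containing $\cR$ is $[-1,1]\times[-b,b]$, so both theorems give invariant sets of area $O(b)$ as $a\to1$. Let $\Omega$ be any compact $\epsilon$-invariant set for $\cG$, and let $h$ be its largest ordinate. Starting from a point of ordinate $h$, white noise gives
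\[
x_1=\big(g_1,\ ah+(1-a)bg_2\big),
\]
with $g_1,g_2$ independent standard normal variables.

\emph{Ellipsoids lose an unbounded factor.} Suppose that $\Omega$ is an ellipse with any centre and orientation. Let $D$ be its height and $l$ the length of its longest horizontal chord, so that its area is $\pi Dl/4$. As $q_\epsilon\cR\subseteq\Omega$, one has $b\le D$ and $h\le D$. If $g_2\ge-1$, then $x_1$ lies at most $2(1-a)D\le4D/b^2$ below the top of $\Omega$. The horizontal chords in this range have length at most $4l/b$. Therefore
\[
\frac34\le\Phi(-1)+\frac{4l}{b\sqrt{2\pi}},
\]
which gives $l\ge b/3$. Every invariant ellipse, for $\cG$ and hence also for $\cM$, has area at least $b^2/4$.

\emph{The dependence on $\delta$ in Theorem~\ref{th:G} is sharp.} Suppose that, for some $t$ independent of $a$, an invariant set lies in $(q_\epsilon+\delta)\cR+t\cE$. The event $x_1\in\Omega$ requires $|g_1|\le q_\epsilon+\delta+t$ and $g_2\le h/b\le q_\epsilon+\delta+t/b$. Letting $a\to1$,
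\[
\Pr\{|g_1|>q_\epsilon+\delta+t\}\le1-\frac{\Phi(q_\epsilon)}{\Phi(q_\epsilon+\delta)}\le\delta .
\]
Thus $t\ge(1-o(1))\sqrt{2\log(1/\delta)}$ as $\delta\to0$, and $\delta=0$ is impossible.

\subsection{A delay line}

Let $Ae_i=e_{i+1}$ for $i<n$ and $Ae_n=0$, where the $e_i$ are the coordinate vectors. Then $\Gamma_w=e_1e_1\T$ and $\cR=[-1,1]^n$. For fixed $\epsilon\le1/4$, the slab $\cX=\{x:|e_n\T x|\le q_{\epsilon/2}\}$ satisfies \eqref{eq:nec}.

Suppose that an $\epsilon$-invariant set $\Omega$ for $\cG$ lies in $\{x:|e_n\T x|\le t\}$. For $k<n$ one has $e_n\T x_k=e_{n-k}\T x_0$ almost surely, so $\Omega\subseteq[-t,t]^n$. Under white noise the state at time $n$ is standard Gaussian. Hence $(2\Phi(t)-1)^n\ge1/2$, which implies $t\ge(1-o(1))\sqrt{2\log n}$. Since $h_\cR(e_n)=h_\cE(e_n)=1$, the order $\sqrt{\log n}$ in Theorem~\ref{th:G} and Corollary~\ref{cor:con} cannot be reduced.

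\subsection{Many time scales}

The last example shows that the iterated logarithm is needed when the distribution is unknown, even if convexity is not required.

\begin{proposition}\label{prop:low}
For infinitely many $n$ there is a system with $\Gamma_w\succ0$ such that, for all $\epsilon\le1/2$, every $\epsilon$-invariant set $\Omega$ for $\cM$ satisfies
\[
\vr(\Omega)\ge c\sqrt{\log\log(16n)}\;\epsilon^{-1/2}\,\vr(\cR+\sqrt n\,\cE).
\]
\end{proposition}

\begin{proof}
For an integer $S\ge1$ let $J=2^S$, $m=4^{J+2}$, $n=mJ$, and
\[
A=\mathrm{diag}(a_1I_m,\dots,a_JI_m),\qquad a_j=2^{-4^{-j}} .
\]
Since $1-a_j\ge4^{-j}/2$, a vector $v$ with blocks $v_j$ satisfies $h_\cR(v)\le\sum_j2^{j+1}|v_j|\le\sqrt m\,|v|$. Therefore $\vr(\cR+\sqrt n\,\cE)\le2\sqrt{2\pi e}$. Also $S\ge c\log\log(16n)$. It thus suffices to prove that $\vr(\Omega)\ge e^{-2}\sigma$, where $\sigma^2=S/(8\epsilon)$.

Let $\Omega_j$ be the projection of $\Omega$ on the blocks $j+1,\dots,J$, and let $\omega_j$ be its volume, with $\omega_J=1$. These projections are countable unions of compact sets, hence measurable. Fix $j\ge1$ and $k=4^j$. The diagonal entries of $\Gamma_k=I-A^{2k}$ in the first $j$ blocks are at least $3/4$. The restriction of $A^k$ to the remaining blocks has determinant at least $2^{-m/3}$.

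For each of the $S$ values $l\in\{2,4,8,\dots,J\}$, put $l'=\min(l,j)$. Let $z^{(l)}$ be a zero-mean Gaussian vector with independent coordinates. Their variance is $\sigma^2d/l$ in block $j+1-d$, for $d=1,\dots,l'$, and zero elsewhere. Let $z$ equal each $z^{(l)}$ with probability $2\epsilon/S$, and be zero otherwise. The sum of $d/l$ over dyadic $l\ge d$ is at most $2$, so all variances of $z$ are at most $4\epsilon\sigma^2/S=1/2$. Thus $\E{zz\T}\preceq\Gamma_k$. By Property~\ref{pr:red}(i), for every $x\in\Omega$ there is an $l$ with
\[
\Pr\{A^kx+z^{(l)}\in\Omega\}\ge1/2 .
\]
On its $ml'$ nonzero coordinates, $z^{(l)}$ has density at most
\[
(2\pi\sigma^2)^{-ml'/2}\big(l^{l'}/l'!\big)^{m/2}\le\sigma^{-ml'}e^{ml/2}.
\]
Hence, for each point of $A^k\Omega_j$, there is an $l$ for which the fibre of $\Omega_{j-l'}$ over that point has volume at least $\sigma^{ml'}e^{-ml/2}/2$. One of the $S$ values of $l$ works on at least a fraction $1/S$ of the volume of $A^k\Omega_j$. For this value, Fubini's theorem gives
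\[
\omega_{j-l'}\ge\frac{2^{-m/3}}{2S}\,\sigma^{ml'}e^{-ml/2}\,\omega_j\ge\sigma^{ml'}e^{-ml}\,\omega_j,
\]
where $2S\le2^m$ and $l\ge2$ have been used.

Iterate this inequality from $j=J$ until $j=0$. The values $l'$ add up to $J$. The values $l$ add up to at most $2J$, because only the last one can exceed its $l'$. Consequently $\vol(\Omega)=\omega_0\ge\sigma^ne^{-2n}$.
\end{proof}

\section{Conclusions}

Under a correlation bound, a convex probabilistic invariant set must contain a robust invariant set scaled by a one-dimensional quantile, and it must be a stationary confidence region. For violation levels at most $1/4$, these two requirements have been shown to determine its minimal volume. The remaining factor per axis is universal for zero-mean Gaussian disturbances, and has the sharp worst-case order $\sqrt{\log\log n}$ for unknown distributions. The sets that attain these bounds are given by explicit convex functions and Minkowski sums, and cannot in general be replaced by ellipsoids. The constants of the distribution-free construction are large, and reducing them for use in small dimensions is left open.

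\begin{thebibliography}{99}

\bibitem{borell} C.~Borell. The Brunn--Minkowski inequality in Gauss space. \emph{Inventiones Mathematicae}, 30:207--216, 1975.

\bibitem{BE} P.~Borwein and T.~Erd\'elyi. Nikolskii-type inequalities for shift invariant function spaces. \emph{Proceedings of the American Mathematical Society}, 134:3243--3246, 2006.

\bibitem{cannon} M.~Cannon, B.~Kouvaritakis, S.~V.~Rakovi\'c, and Q.~Cheng. Stochastic tubes in model predictive control with probabilistic constraints. \emph{IEEE Transactions on Automatic Control}, 56(1):194--200, 2011.

\bibitem{ehrhard} A.~Ehrhard. Sym\'etrisation dans l'espace de Gauss. \emph{Mathematica Scandinavica}, 53:281--301, 1983.

\bibitem{FA} M.~Fiacchini and T.~Alamo. Probabilistic reachable and invariant sets for linear systems with correlated disturbance. arXiv:2004.06960, 2020. Revised version in \emph{Automatica}, 132:109808, 2021.

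\bibitem{griffioen} P.~Griffioen, B.~Zhong, M.~Arcak, M.~Zamani, and M.~Caccamo. Controlled invariant sets for Gaussian process state space models. arXiv:2407.11256, 2024.

\bibitem{hewing} L.~Hewing, A.~Carron, K.~P.~Wabersich, and M.~N.~Zeilinger. On a correspondence between probabilistic and robust invariant sets for linear systems. In \emph{European Control Conference}, pages 1642--1647, 2018.

\bibitem{kofman} E.~Kofman, J.~A.~De~Don\'a, and M.~M.~Seron. Probabilistic set invariance and ultimate boundedness. \emph{Automatica}, 48(10):2670--2676, 2012.

\bibitem{kwapien} S.~Kwapie\'n. A remark on the median and the expectation of convex functions of Gaussian vectors. In \emph{Probability in Banach Spaces 9}, pages 271--272. Birkh\"auser, 1994.

\bibitem{mesbah} A.~Mesbah. Stochastic model predictive control: An overview and perspectives for future research. \emph{IEEE Control Systems Magazine}, 36(6):30--44, 2016.

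\bibitem{meyn} S.~P.~Meyn and R.~L.~Tweedie. \emph{Markov Chains and Stochastic Stability}. Springer, 1993.

\bibitem{spencer} J.~Spencer. Balancing games. \emph{Journal of Combinatorial Theory, Series B}, 23:68--74, 1977.

\bibitem{wang} K.~Wang, K.~T.~Hoang, and S.~Gros. Robustifying model predictive control of uncertain linear systems with chance constraints. arXiv:2409.13032, 2024.

\end{thebibliography}

\end{document}
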